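# The Price of a Deterministic Weight in the CVaR Model for Stochastic Vector Variational Inequality Problems with Lipschitz–Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional value-at-risk (CVaR) model for a stochastic vector variational inequality problem (SVVIP) combines the $m$ criteria with one deterministic weight, although a solution may need a different weight in every scenario. We ask how much risk this restriction adds. We assume that the criterion maps are $\sigma$-Lipschitz functions of a standard Gaussian vector, and we measure risk in units of $\sigma^2/(2C)$, where $C$ is the parameter of the regularized gap function. At a solution of the SVVIP, some deterministic weight makes the gap stochastically smaller than a chi-square variable with $m-1$ degrees of freedom. The resulting bound on the optimal CVaR is best possible for every $m$ and every confidence level. At a point where optimal scenario-dependent weights have risk $v$, replacing them by their mean adds at most $(1+o(1))(m+2\sqrt{2v\ln m})$. This holds as $m\to\infty$ at a fixed confidence level, uniformly in $v$, and it is asymptotically sharp. Finally, at a solution, the worst-case mean gap left by $K$ deterministic weights has exact order $mK^{-2/(m-1)}$. No bound depends on the dimension of the decision or of the noise.

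## 1. Introduction

Given a nonempty closed convex set $X\subseteq\mathbb R^n$ and a map $F:X\to\mathbb R^n$, the variational inequality problem asks for $x\in X$ with
$$(y-x)^TF(x)\ge0,\qquad\forall y\in X.\tag{1}$$
When $F$ depends on random data, one point seldom satisfies (1) in all scenarios. A common remedy is to minimize the expectation [1] or the CVaR [2] of a residual.

Problems with several criteria lead to the vector variational inequalities of Giannessi [3]. Let $\xi$ be a random vector with values in a set $Q$, and let $F_1,\dots,F_m:X\times Q\to\mathbb R^n$. The SVVIP asks for $x\in X$ such that, almost surely,
$$\big((y-x)^TF_1(x,\xi),\dots,(y-x)^TF_m(x,\xi)\big)\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in X.\tag{2}$$
Zhao et al. [4] introduced an expected residual model for (2). Robust and unconstrained variants appear in [5, 6]. Luo and Zhang [7] proposed a CVaR model and proved convergence of its smoothed sample average approximation (SSAA).

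The CVaR model rests on scalarization. Let $\Lambda=\{\lambda\in\mathbb R^m_+:\sum_j\lambda_j=1\}$ and $F_\lambda=\sum_j\lambda_jF_j$. By the separation theorem, (2) holds in a given scenario if and only if some $\lambda\in\Lambda$ satisfies
$$(y-x)^TF_\lambda(x,\xi)\ge0,\qquad\forall y\in X.\tag{3}$$
This $\lambda$ depends on the scenario, whereas the model uses a single one. The two requirements are stated to be equivalent in [7, Lemma 1], but they differ. Take $X=\mathbb R$, $F_1=x+1-\xi$, $F_2=x-1-\xi$, and $\xi$ uniform on $[-1,1]$. Then $x=0$ solves (2), while (3) reads $x+\lambda_1-\lambda_2=\xi$ and fails almost surely for each fixed $(x,\lambda)$. The convergence theorems of [7] concern the model itself and are unaffected. However, the example raises a question: *how much of the model's risk is caused only by fixing the weight?*

We answer this question when the criteria are Lipschitz functions of a Gaussian vector (Assumption 1). This covers Lipschitz data with Gaussian noise or with independent uniform noise. No monotonicity is needed. In the units of the abstract, the results are as follows.

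1. At a solution of (2), some deterministic weight has a gap stochastically dominated by $\chi^2_{m-1}$ (Theorem 1). This also bounds the SSAA optimal value for every sample size.
2. At an arbitrary point, the mean of the scenario-wise optimal weights obeys an explicit risk bound (Theorem 2). For the expected residual, a risk $v$ increases to at most $(\sqrt v+\sqrt{2\ln m})^2+m-1$.
3. At a solution, the best of $K$ suitable deterministic weights has mean gap $O(mK^{-2/(m-1)})$ (Theorem 3).
4. The first bound is exactly sharp, the second is asymptotically sharp as $m\to\infty$, and the third is sharp up to an absolute constant (Theorem 4).

To our knowledge, the effect of fixing the weight has not been estimated before. For the expected residual it is an expected value of perfect information. The classical bounds on that quantity use convexity of the cost in the random data [8, 9], and linear payoffs are treated in [10]. Here the gap need be neither convex nor concave in $\xi$. Using $K$ weights is a form of finite adaptability [11], for which the guarantees in [12] assume concavity in the uncertain parameter and depend on its dimension. The exponent $2/(m-1)$ is familiar from quantization [13], but quantizing $\Lambda$ directly does not give Theorem 3, since we assume no bound on the sensitivity of the gap to $\lambda$.

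Theorem 1 is deduced from Gromov's Gaussian waist theorem [14, 15]. Theorems 2 and 3 use a decomposition into Gaussians of low rank. It follows the idea of Gromov's pancake decomposition, and we prove it by a discrete form of Eldan's stochastic localization [16]. Closely related constrained localizations are due to Klartag [17] and to Eldan, Koehler, and Zeitouni [18]. Lemma 5 is a diffusion comparison in the manner of Hajek [19].

Throughout, $m\ge2$, $d=m-1$, and each $F_j$ is continuous in $x$ and Borel in $\xi$. We write $|\cdot|$ for the Euclidean norm, $\|x\|_G=\sqrt{x^TGx}$, and $[t]_+=\max\{t,0\}$. The standard Gaussian measure on $\mathbb R^r$ is $\gamma_r$, and $\zeta$ has law $\gamma_r$.

Section 2 collects known facts, and Section 3 sets up the model. Sections 4 and 5 bound the risk at solutions and at arbitrary points. Section 6 treats $K$ weights, Section 7 gives examples and proves sharpness, and Section 8 concludes.

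## 2. Preliminaries

**Definition 1** (see [20, 21]). For $\alpha\in[0,1)$ and an integrable or nonnegative random variable $Y$,
$$\operatorname{CVaR}_\alpha(Y)=\inf_{u\in\mathbb R}\Big\{u+\frac{\mathbb E[Y-u]_+}{1-\alpha}\Big\}=\sup\Big\{\mathbb E[qY]:0\le q\le\frac1{1-\alpha},\ \mathbb Eq=1\Big\}.\tag{4}$$

The second formula shows that $\operatorname{CVaR}_\alpha$ is monotone, sublinear, and continuous on $L^1$. For $Y\ge0$ it lies between $\mathbb EY$ and $\mathbb EY/(1-\alpha)$. Moreover, $\|Y\|_\alpha:=\operatorname{CVaR}_\alpha(Y^2)^{1/2}$ satisfies the triangle inequality.

**Lemma 1** (see [14] and [15, Theorem 1.1]). *Let $1\le d\le r$ and let $p:\mathbb R^r\to\mathbb R^d$ be continuous. Then $p$ has a nonempty fiber $L$ such that*
$$\mathbb P(\operatorname{dist}(\zeta,L)\le t)\ge\mathbb P(\chi^2_d\le t^2),\qquad\forall t>0.$$

**Lemma 2** (see [22]). *Every Lipschitz function $h:\mathbb R^r\to\mathbb R$ satisfies $\operatorname{Var}h(\zeta)\le\mathbb E|\nabla h(\zeta)|^2$. If $h,h_1,\dots,h_k$ are $1$-Lipschitz, then under $\gamma_r$,*
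$$\mathbb Ee^{t(h-\mathbb Eh)}\le e^{t^2/2}\quad(t\in\mathbb R),\qquad\mathbb E\max_{j\le k}(h_j-\mathbb Eh_j)\le\sqrt{2\ln k}.\tag{5}$$

Fix $C>0$ and a symmetric positive definite matrix $G$. Fukushima's regularized gap function [23] for (3) is
$$g(x,\lambda,\xi)=\max_{y\in X}\Big\{(x-y)^TF_\lambda(x,\xi)-\frac C2\|x-y\|_G^2\Big\}.\tag{6}$$
For $x\in X$ it is nonnegative, and it vanishes exactly when (3) holds. Hence $x$ solves (2) if and only if
$$g_*(x,\xi):=\min_{\lambda\in\Lambda}g(x,\lambda,\xi)$$
vanishes almost surely.

## 3. CVaR Model and Its Normalized Form

Define the *model risk* and the *intrinsic risk* of $x\in X$ by
$$R_\alpha(x)=\inf_{\lambda\in\Lambda}\operatorname{CVaR}_\alpha(g(x,\lambda,\xi)),\qquad R^*_\alpha(x)=\operatorname{CVaR}_\alpha(g_*(x,\xi)).\tag{7}$$
The model of [7] minimizes $R_\alpha$ over $X$, and $\alpha=0$ gives the expected residual model. Clearly $R^*_\alpha\le R_\alpha$, and $R^*_\alpha$ vanishes exactly on the solutions of (2).

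For $\mu>0$ let
$$\Theta_{N,\mu}(t_1,\dots,t_N)=\inf_{u\ge0}\Big\{u+\frac{\mu}{(1-\alpha)N}\sum_{i=1}^N\ln\big(1+e^{(t_i-u)/\mu}\big)\Big\}.$$
Given independent samples $\xi^1,\dots,\xi^N$, the SSAA problem of [7] has optimal value
$$\hat\theta_{N,\mu}=\inf_{x\in X,\ \lambda\in\Lambda}\Theta_{N,\mu}\big(g(x,\lambda,\xi^1),\dots,g(x,\lambda,\xi^N)\big).\tag{8}$$

**Assumption 1** (at a point $x\in X$). There are $\sigma>0$ and a Borel map $T:\mathbb R^r\to Q$ such that $\xi$ has the law of $T(\zeta)$ and
$$\|F_j(x,T(z))-F_j(x,T(z'))\|_{G^{-1}}\le\sigma|z-z'|,\qquad\forall z,z'\in\mathbb R^r,\ j=1,\dots,m.$$

For instance, suppose that each $F_j(x,\cdot)$ is $L$-Lipschitz into the norm $\|\cdot\|_{G^{-1}}$. Then $\sigma=L$ works for standard Gaussian $\xi$. If $\xi$ is uniform on a unit cube, applying the normal distribution function to each coordinate gives $\sigma=L/\sqrt{2\pi}$. By adding unused coordinates, we always take $r>d$. We put
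$$\tau=\frac{\sigma^2}{2C},\qquad\kappa_{m,\alpha}=\operatorname{CVaR}_\alpha(\chi^2_{m-1}).$$
By (4) and the Cauchy–Schwarz inequality,
$$d\le\kappa_{m,\alpha}\le d+\sqrt{2d/(1-\alpha)}.\tag{9}$$

Fix a point $x$ at which Assumption 1 holds, and set
$$W_\lambda(z)=\sigma^{-1}G^{-1/2}F_\lambda(x,T(z)),\qquad D=\frac C\sigma G^{1/2}(x-X),\qquad\psi(w)=\max_{y\in D}\{2y^Tw-|y|^2\}.$$
Then $W_\lambda=\sum_j\lambda_jW_j$ with $1$-Lipschitz maps $W_j$, and $D$ is a closed convex set containing $0$. Substitution in (6) gives
$$g(x,\lambda,T(z))=\tau Y(\lambda,z),\qquad Y(\lambda,z):=\psi(W_\lambda(z)).\tag{10}$$

**Lemma 3.** *The function $\psi$ is convex, $0\le\psi(w)\le|w|^2$, and $\sqrt\psi$ is $1$-Lipschitz. If $y_w$ is the maximizer defining $\psi(w)$, then*
$$|y_w|^2\le\psi(w),\qquad\psi(w+h)\le\psi(w)+2y_w^Th+|h|^2.\tag{11}$$

*Proof.* Convexity and the bounds $0\le\psi(w)\le|w|^2$ follow from the definition. Strong concavity gives
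$$2y^Tw-|y|^2\le\psi(w)-|y-y_w|^2,\qquad\forall y\in D.$$
Taking $y=0$ proves the first part of (11). For the second, add $2y^Th$ to both sides and use $2(y-y_w)^Th-|y-y_w|^2\le|h|^2$. Together they give $\psi(w+h)\le(\sqrt{\psi(w)}+|h|)^2$. ∎

Thus $Y$ is continuous, $Y$ is convex in $\lambda$, and $\sqrt Y$ is $1$-Lipschitz in $z$.

We call a Borel map $p:\mathbb R^r\to\Lambda$ a *rule*. A rule is *smooth* if it is $C^2$ with bounded first and second derivatives. By convolution with Gaussian kernels, every rule is an almost everywhere limit of smooth rules.

## 4. Risk Bound at Solutions

**Theorem 1.** *Suppose that $x$ solves (2) and Assumption 1 holds at $x$. Then there is $\bar\lambda\in\Lambda$ such that*
$$\mathbb P\big(g(x,\bar\lambda,\xi)\le\tau t\big)\ge\mathbb P(\chi^2_{m-1}\le t),\qquad\forall t>0.\tag{12}$$

*Proof.* The continuous function $\min_\lambda Y(\lambda,z)$ vanishes for almost every $z$, hence for every $z$. For $\varepsilon>0$, let $p_\varepsilon(z)$ be the unique minimizer of $Y(\lambda,z)+\varepsilon^2|\lambda|^2$ over $\Lambda$. Uniqueness and compactness imply that $p_\varepsilon$ is continuous. Since $|\lambda|\le1$ on $\Lambda$, we have $Y(p_\varepsilon(z),z)\le\varepsilon^2$.

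Identify the affine hull of $\Lambda$ with $\mathbb R^d$, and let $L_\varepsilon=p_\varepsilon^{-1}(\lambda_\varepsilon)$ be the fiber given by Lemma 1. On this fiber $\sqrt{Y(\lambda_\varepsilon,\cdot)}\le\varepsilon$. Therefore
$$\sqrt{Y(\lambda_\varepsilon,z)}\le\varepsilon+\operatorname{dist}(z,L_\varepsilon),\qquad\forall z,$$
and so
$$\mathbb P\big(\sqrt{Y(\lambda_\varepsilon,\zeta)}\le\varepsilon+\sqrt t\big)\ge\mathbb P(\chi^2_d\le t).$$
Choose $\varepsilon_k\to0$ with $\lambda_{\varepsilon_k}\to\bar\lambda\in\Lambda$. If the event on the left occurs for infinitely many $k$, then $Y(\bar\lambda,\zeta)\le t$. The reverse Fatou lemma and (10) now give (12). ∎

**Corollary 1.** *Under the assumptions of Theorem 1, the following statements hold for every $\alpha\in[0,1)$.*

*(i) The optimal value of the CVaR model is at most $\tau\kappa_{m,\alpha}$. Every minimizer $\bar x$ of $R_\alpha$ satisfies $R^*_\alpha(\bar x)\le\tau\kappa_{m,\alpha}$.*

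*(ii) Let $V_1,\dots,V_N$ be independent $\chi^2_{m-1}$ variables. For all $N$, $\mu$, and $t$,*
$$\mathbb P(\hat\theta_{N,\mu}>t)\le\mathbb P\big(\Theta_{N,\mu}(\tau V_1,\dots,\tau V_N)>t\big).\tag{13}$$

*Proof.* By (12) and (4), $R_\alpha(x)\le\tau\kappa_{m,\alpha}$. Since $R_\alpha^*\le R_\alpha$, this proves (i). For (ii), evaluate (8) at $(x,\bar\lambda)$. By (12), the independent variables $g(x,\bar\lambda,\xi^i)$ can be coupled to lie below $\tau V_i$. Finally, $\Theta_{N,\mu}$ is nondecreasing in each argument. ∎

The right side of (13) depends only on $m,\alpha,\mu,N$, and $\tau$. If Assumption 1 holds on $X$ with a known $\sigma$, the global SSAA optimal value therefore provides a finite-sample test of whether (2) has a solution.

## 5. Risk Bound at Arbitrary Points

When $x$ is not a solution, the preceding argument fails, because $g_*$ may be large on the fiber supplied by Lemma 1. We instead split the noise into $d$-dimensional pieces on which a given rule has the same mean.

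**Lemma 4.** *Let $p$ be a smooth rule. There is a random Gaussian measure $\nu=\mathcal N(a,\Sigma)$ on $\mathbb R^r$ whose average is $\gamma_r$ and which almost surely satisfies*
$$0\preceq\Sigma\preceq I,\qquad\operatorname{rank}\Sigma\le d,\qquad\int p\,d\nu=\int p\,d\gamma_r.\tag{14}$$

*Proof.* Regard $p$ as a map into $\mathbb R^d$, and let $P(a,\Sigma)=\mathbb Ep(a+\Sigma^{1/2}\zeta)$. Both $P$ and its $d\times r$ Jacobian $\nabla_aP$ are continuous. Its second derivatives in $a$ along unit vectors are bounded by a constant $M$.

Fix $\delta\in(0,1)$. Call a unit vector $e$ *admissible* at $(a,\Sigma)$ if
$$\Sigma\succeq\delta ee^T,\qquad\nabla_aP(a,\Sigma)e=0.$$
These conditions are closed, so the lexicographically first admissible vector is a Borel function of $(a,\Sigma)$ wherever one exists. Start from $(0,I)$. As long as an admissible vector exists, take the first one and move to
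$$(a',\Sigma')=(a+\sqrt\delta\,\eta e,\ \Sigma-\delta ee^T),$$
where $\eta$ is a new independent standard normal variable.

Each step lowers the trace by $\delta$, so the process stops after at most $r/\delta$ steps, at a pair $(a_\delta,\Sigma_\delta)$. The average of $\mathcal N(a',\Sigma')$ over $\eta$ is $\mathcal N(a,\Sigma)$. Hence $\mathcal N(a_\delta,\Sigma_\delta)$ averages to $\gamma_r$, and the successive values of $P$ form a martingale.

Condition on the past and write $q(\eta)=P(a',\Sigma')$. Then $\mathbb Eq'(\eta)=\sqrt\delta\,\nabla_aP(a,\Sigma)e=0$ and $|q''|\le\delta M$. Two applications of the variance inequality in Lemma 2 give
$$\mathbb E|q-\mathbb Eq|^2\le\mathbb E|q'|^2\le\mathbb E|q''|^2\le\delta^2M^2.$$
Summing over the steps, we obtain
$$\mathbb E|P(a_\delta,\Sigma_\delta)-P(0,I)|^2\le r\delta M^2.\tag{15}$$

At most $d$ eigenvalues of $\Sigma_\delta$ are at least $\delta$. Otherwise the span of the corresponding eigenvectors would contain a unit vector in $\ker\nabla_aP$, and that vector would be admissible.

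Since $\mathbb E|a_\delta|^2\le r$ and $0\preceq\Sigma_\delta\preceq I$, the pairs converge in law along some sequence $\delta\to0$. The limiting covariance has rank at most $d$, by continuity of eigenvalues. For bounded continuous $\varphi$, the function $(a,\Sigma)\mapsto\int\varphi\,d\mathcal N(a,\Sigma)$ is bounded and continuous. Thus the limiting measure averages to $\gamma_r$, and (15) yields the last identity in (14). ∎

**Lemma 5.** *Let $Z\sim\gamma_d$, let $H:\mathbb R^d\to\mathbb R^k$ be $1$-Lipschitz, and let $b\ge|\mathbb EH(Z)|$. With $e_1$ the first coordinate vector of $\mathbb R^d$,*
$$\mathbb E\big[|H(Z)|^2-u\big]_+\le\mathbb E\big[|be_1+Z|^2-u\big]_+,\qquad\forall u\in\mathbb R.$$

*Proof.* For $t>0$ and $y\ge0$ put $U(t,y)=\mathbb E[|\sqrt y\,e_1+\sqrt t\,Z|^2-u]_+$. The Poisson representation of the noncentral chi-square law gives
$$U(t,y)=\mathbb Ec_J,\qquad c_i=\mathbb E[t\chi^2_{d+2i}-u]_+,\qquad J\sim\operatorname{Poisson}\big(y/(2t)\big).$$
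Passing from $i$ to $i+1$ adds an independent $\chi_2^2$ variable. Since $[\,\cdot-u]_+$ is convex, nondecreasing, and $1$-Lipschitz, the differences $c_{i+1}-c_i$ lie in $[0,2t]$ and are nondecreasing in $i$. Termwise differentiation of the Poisson series therefore gives $0\le U_y\le1$ and $U_{yy}\ge0$. The heat equation for $U(t,|z|^2)$, $z\in\mathbb R^d$, reads
$$U_t=d\,U_y+2yU_{yy}.\tag{16}$$

Let $B_t$ be a Brownian motion in $\mathbb R^d$ with filtration $\mathcal F_t$, and let $M_t=\mathbb E[H(B_1)\mid\mathcal F_t]$. Then $\mathrm dM_t=A_t\,\mathrm dB_t$, where the $k\times d$ matrix $A_t=\mathbb E[\nabla H(B_1)\mid\mathcal F_t]$ has operator norm at most $1$. By Itô's formula and (16), the drift of $U(1-t,|M_t|^2)$ is
$$U_y\big(\operatorname{tr}(A_t^TA_t)-d\big)+2U_{yy}\big(|A_t^TM_t|^2-|M_t|^2\big)\le0.$$
The integrand of the stochastic integral has norm at most $2|M_t|$, so that integral has mean zero. Also, $U(s,y)\ge[y-u]_+$ by Jensen's inequality. Hence, for $t<1$,
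$$\mathbb E\big[|M_t|^2-u\big]_+\le\mathbb EU(1-t,|M_t|^2)\le U(1,|M_0|^2)\le U(1,b^2).$$
Let $t\to1$ and apply Fatou's lemma. ∎

Put $\ell=-\ln(1-\alpha)$, and define the continuous increasing function
$$\Psi(v)=\big(\sqrt v+\sqrt{2\ln m}\big)^2+2\sqrt{2\ell}\,\big(\sqrt v+\sqrt{2\ln m}\big)+\kappa_{m,\alpha}.\tag{17}$$

**Theorem 2.** *Suppose that Assumption 1 holds at $x\in X$. Let $\lambda^*(\xi)$ be any Borel choice of a minimizer of $g(x,\cdot,\xi)$ over $\Lambda$, and let $\bar\lambda=\mathbb E\lambda^*(\xi)$. Then, for every $\alpha\in[0,1)$,*
$$R_\alpha(x)\le\operatorname{CVaR}_\alpha\big(g(x,\bar\lambda,\xi)\big)\le\tau\,\Psi\big(R^*_\alpha(x)/\tau\big).\tag{18}$$

*Proof.* For a rule $p$, write $\bar p=\mathbb Ep(\zeta)$, $Y_p(z)=Y(p(z),z)$, and $v=\operatorname{CVaR}_\alpha(Y_p(\zeta))$. We prove that
$$\operatorname{CVaR}_\alpha\big(Y(\bar p,\zeta)\big)\le\Psi(v).\tag{19}$$
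The choice $p=\lambda^*\circ T$ then gives (18). Since $Y(\lambda,z)\le\max_j|W_j(z)|^2$, dominated convergence reduces (19) to smooth rules.

Let $p$ be smooth. Fix a realization of the measure $\nu$ in Lemma 4, and write $\mathbb E_\nu$ for integration against it. By (14), $\nu$ is the image of $\gamma_d$ under a $1$-Lipschitz affine map. Thus Lemmas 2 and 5 apply to $1$-Lipschitz maps under $\nu$. Set
$$w=\mathbb E_\nu W_{\bar p},\qquad w'=\mathbb E_\nu\sum_jp_jW_j.$$
Because $\mathbb E_\nu p=\bar p$, every unit vector $\theta$ satisfies
$$\theta^T(w'-w)=\mathbb E_\nu\sum_jp_j\,\theta^T(W_j-\mathbb E_\nu W_j)\le\mathbb E_\nu\max_j\theta^T(W_j-\mathbb E_\nu W_j)\le\sqrt{2\ln m}.$$
Jensen's inequality gives $\psi(w')\le\mathbb E_\nu Y_p$. Since $\sqrt\psi$ is $1$-Lipschitz,
$$\sqrt{\psi(w)}\le b_\nu:=\sqrt{\mathbb E_\nu Y_p}+\sqrt{2\ln m}.\tag{20}$$

Now consider the $1$-Lipschitz map
$$H(z)=\Big(y_w+W_{\bar p}(z)-w,\ \sqrt{\psi(w)-|y_w|^2}\Big)\in\mathbb R^{n+1}.$$
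By (11), $Y(\bar p,z)\le|H(z)|^2$. By (20), $|\mathbb E_\nu H|=\sqrt{\psi(w)}\le b_\nu$. Apply Lemma 5, average over $\nu$, and use the first formula in (4). With $Z\sim\gamma_d$ independent of $\nu$, we obtain
$$\begin{aligned}\operatorname{CVaR}_\alpha\big(Y(\bar p,\zeta)\big)&\le\operatorname{CVaR}_\alpha\big(|b_\nu e_1+Z|^2\big)\\&\le\|b_\nu\|_\alpha^2+2\operatorname{CVaR}_\alpha(b_\nu Z_1)+\kappa_{m,\alpha}.\end{aligned}\tag{21}$$

It remains to bound the first two terms. Jensen's inequality gives $\mathbb E[\mathbb E_\nu Y_p-u]_+\le\mathbb E[Y_p(\zeta)-u]_+$ for all $u$. Hence $\operatorname{CVaR}_\alpha(\mathbb E_\nu Y_p)\le v$, and
$$\|b_\nu\|_\alpha\le b:=\sqrt v+\sqrt{2\ln m}.$$
For $t>0$, the variable $A=tb_\nu Z_1-t^2b_\nu^2/2$ satisfies $\mathbb Ee^A=1$. For each density $q$ in (4), we therefore have $\mathbb E[qA]\le\ln\mathbb E[qe^A]\le\ell$. By sublinearity,
$$\operatorname{CVaR}_\alpha(b_\nu Z_1)\le\inf_{t>0}\Big(\frac\ell t+\frac{tb^2}2\Big)=b\sqrt{2\ell}.$$
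Substitution in (21) proves (19). ∎

In particular, every minimizer $\bar x$ of $R_\alpha$ satisfies $R_\alpha^*(\bar x)\le\tau\Psi(R^*_\alpha(x)/\tau)$ for each $x$ at which Assumption 1 holds. By (9) and (17), for fixed $\alpha$ and $m\to\infty$,
$$\Psi(v)=v+(1+o(1))\big(m+2\sqrt{2v\ln m}\big),\quad\text{uniformly in }v\ge0.\tag{22}$$

## 6. Convergence Rate for Finitely Many Weights

We next fix $K$ weights in advance and let each scenario use the best of them. We first record a consequence of Lemma 4 for general convex costs.

**Lemma 6.** *Let $h:\Lambda\times\mathbb R^r\to\mathbb R$ be continuous, convex in $\lambda$, and $1$-Lipschitz in $z$. Then*
$$\min_{\lambda\in\Lambda}\mathbb Eh(\lambda,\zeta)\le\mathbb E\min_{\lambda\in\Lambda}h(\lambda,\zeta)+\sqrt{2d}.$$

*Proof.* Let $p$ be a smooth rule with mean $\bar p$, and take $\nu$ from Lemma 4. Given $\nu$, let $z,z'$ be independent with law $\nu$. By Jensen's inequality,
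$$h(\bar p,z)\le\mathbb E_{z'}h(p(z'),z)\le\mathbb E_{z'}\big[h(p(z'),z')+|z-z'|\big].$$
Given $\nu$, the mean of $|z-z'|^2$ is $2\operatorname{tr}\Sigma\le2d$. Averaging yields $\mathbb Eh(\bar p,\zeta)\le\mathbb Eh(p(\zeta),\zeta)+\sqrt{2d}$. Dominated convergence extends this to all rules.

Now take $p(z)$ to be the least-norm minimizer of $h(\cdot,z)$. It is Borel, being the pointwise limit of the continuous minimizers of $h+\varepsilon|\lambda|^2$ as $\varepsilon\to0$. ∎

**Theorem 3.** *There is an absolute constant $c$ with the following property. If $x$ solves (2) and Assumption 1 holds at $x$, then for every $K\ge1$ there are $\lambda^1,\dots,\lambda^K\in\Lambda$ such that*
$$\mathbb E\min_{k\le K}g(x,\lambda^k,\xi)\le c\,\tau\,(m-1)K^{-2/(m-1)}.\tag{23}$$
*The same bound holds for $\operatorname{CVaR}_\alpha$ with $c/(1-\alpha)$ in place of $c$.*

*Proof.* The last assertion follows from (23), and Theorem 1 covers $K=1$. Let $K\ge2$, put $\rho=\sqrt{2d}$, and define
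$$f(\lambda,z)=\operatorname{dist}\big(W_\lambda(z),\{\psi=0\}\big),\qquad\bar f(\lambda)=\mathbb Ef(\lambda,\zeta).$$
By Lemma 3, $f$ is convex in $\lambda$ and $1$-Lipschitz in $z$, and $Y\le f^2$. As in Theorem 1, each $z$ has a weight $\lambda_z$ with $f(\lambda_z,z)=0$. Lemma 6 gives $\min\bar f\le\rho$. Identify $\Lambda$ with a simplex in $\mathbb R^d$, placing the origin at a minimizer of $\bar f$.

*Step 1: a norm adapted to the problem.* The set $S=\{\lambda\in\Lambda:\bar f(\lambda)\le2\rho\}$ is a convex body containing $0$. Let $\|\cdot\|$ be the norm with unit ball $S-S$. If $\lambda\in\Lambda$ and $1<t<\|\lambda\|$, then $\lambda/t\in\Lambda\setminus S$, so
$$2\rho<\bar f(\lambda/t)\le\bar f(\lambda)/t+\rho.$$
Together with $\bar f\ge0$, this shows that
$$\bar f(\lambda)\ge\rho(\|\lambda\|-1),\qquad\forall\lambda\in\Lambda.\tag{24}$$

*Step 2: location of $\lambda_z$.* Choose a $1/2$-net $\mathcal E$ of the dual unit ball with at most $5^d$ points. Then $\|\lambda\|\le2\max_{\theta\in\mathcal E}\theta^T\lambda$. The functions
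$$M_\theta(z)=\max_{\lambda\in\Lambda}\{\rho\,\theta^T\lambda-f(\lambda,z)\},\qquad M(z)=\max_{\theta\in\mathcal E}M_\theta(z)$$
are $1$-Lipschitz. Lemma 6, applied to $f-\rho\,\theta^T\lambda$, and (24) give $\mathbb EM_\theta\le2\rho$. Using (5) and $f(\lambda_z,z)=0$, we get
$$\mathbb EM\le2\rho+\sqrt{2d\ln5}\le4\rho,\qquad\|\lambda_z\|\le2M(z)/\rho.\tag{25}$$

*Step 3: many good weights near $\lambda_z$.* Let
$$A(z)=f(0,z)+\frac2{\operatorname{vol}S}\int_Sf(\lambda,z)\,d\lambda.$$
This function is $3$-Lipschitz, and $\mathbb EA\le5\rho$. By Markov's inequality, $S_z=\{\lambda\in S:f(\lambda,z)\le A(z)\}$ has at least half the volume of $S$. For $0<s\le1$, the set $(1-s)\lambda_z+sS_z$ lies in $\Lambda$. Each of its points satisfies
$$f(\lambda,z)\le sA(z),\qquad\|\lambda\|\le1+2M(z)/\rho.$$

Let $\pi$ be the probability measure on $\mathbb R^d$ with density proportional to $e^{-d\|\lambda\|}$. The Rogers–Shephard inequality [24] states that $\operatorname{vol}(S-S)\le\binom{2d}d\operatorname{vol}S$. Hence the normalizing constant satisfies
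$$d!\,d^{-d}\operatorname{vol}(S-S)\le4^d\operatorname{vol}S.$$
It follows that
$$\pi\big((1-s)\lambda_z+sS_z\big)\ge\big(s/q(z)\big)^d,\qquad q(z):=8e^{1+2M(z)/\rho}.\tag{26}$$

*Step 4: random choice of weights.* Set $\lambda^1=0$. Draw $\lambda^2,\dots,\lambda^K$ independently from $\pi$, replacing any point outside $\Lambda$ by $0$. Let $\Delta(z)=\min_kf(\lambda^k,z)$. For fixed $z$,
$$\mathbb P\big(\Delta(z)>sA(z)\big)\le\exp\big(-(K-1)(s/q(z))^d\big),\qquad\forall s>0.$$
For $s\le1$ this follows from (26). For $s>1$ the left side is zero, since $f(0,z)\le A(z)$. Integration over $s$ gives
$$\mathbb E\Delta(z)^2\le\Gamma(1+2/d)\,A(z)^2q(z)^2(K-1)^{-2/d}\le8A(z)^2q(z)^2K^{-2/d}.$$

Since $\rho\ge\sqrt2$, (5) gives $\mathbb EA(\zeta)^4\le c_1\rho^4$ with an absolute constant $c_1$. Similarly, (5) and (25) give $\mathbb Eq(\zeta)^4\le8^4e^{52}$. By Fubini's theorem and the Cauchy–Schwarz inequality, some choice of the weights satisfies $\mathbb E\Delta(\zeta)^2\le c\,dK^{-2/d}$. Since $Y\le f^2$, this proves (23). ∎

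## 7. Examples and Sharpness

In the examples we take $G=I$ and $C=1/2$. Thus $g=|F_\lambda|^2$ when $X=\mathbb R^n$, and $\tau=1$ when $\sigma=1$.

A *truncated normal* variable is a standard normal variable conditioned on $[-L,L]$, where $L\ge1$. Let $\phi$ be the normal density and $c_L=\gamma_1([-L,L])$. The increasing map $T_L$ carrying $\gamma_1$ to the truncated law satisfies
$$|T_L(z)|\le|z|,\qquad T_L'(z)=c_L\phi(z)/\phi(T_L(z))\le1,$$
and $T_L(z)\to z$ as $L\to\infty$.

**Example 1.** Let $X=\mathbb R^d$, and let $\xi$ have $d$ independent truncated normal coordinates. Choose a simplex containing $[-L,L]^d$, with vertices $a_1,\dots,a_m$, and put
$$F_j(x,\xi)=x+a_j-\xi.$$
Assumption 1 holds with $\sigma=1$, and $x=0$ solves (2). We have $g=|y-\xi|^2$ with $y=x+\sum_j\lambda_ja_j$. The CVaR of this variable is convex and even in $y$. Hence
$$\inf_XR_\alpha=\operatorname{CVaR}_\alpha(|\xi|^2)\longrightarrow\kappa_{m,\alpha}\quad(L\to\infty).\tag{27}$$

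The density of $\xi$ is at most $1$, and a ball of radius $t$ has volume at most $(2\pi e\,t^2/d)^{d/2}$. For $t^2=dK^{-2/d}/(8\pi e)$, any $K$ such balls therefore have total probability at most $1/2$. Thus, for every $x$ and all weights,
$$\mathbb E\min_{k\le K}g(x,\lambda^k,\xi)\ge\frac{dK^{-2/d}}{16\pi e}.\tag{28}$$

A small change shows that fixing the weight can also spoil the decision. For $0<\varepsilon<1$, take $X=\mathbb R^d\times[0,1]$ and
$$F_j((y,t),\xi)=\big(y+(1-t)a_j-(1-\varepsilon t)\xi,\ 0\big).$$
The point $(0,0)$ solves (2). For fixed $t$, the least model risk is $(1-\varepsilon t)^2\operatorname{CVaR}_\alpha(|\xi|^2)$, so every minimizer has $t=1$. There all criteria coincide, and the intrinsic risk is $(1-\varepsilon)^2\operatorname{CVaR}_\alpha(|\xi|^2)$. Hence both bounds in Corollary 1(i) are sharp.

**Example 2.** Let $1\le h\le m-2$, $v\ge1/(1-\alpha)$, and $0<\varepsilon<1$. The noise is $\xi=(\xi',\xi'',\omega)$, with all coordinates independent. Those of $\xi'\in\mathbb R^{m-h-1}$ and $\xi''\in\mathbb R^h$ are truncated normal, and those of $\omega\in\mathbb R^k$ are uniform on $[0,2\pi]$. Put
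$$M=\max_{j\le h}\xi''_j,\qquad\beta=\sqrt v-(1-\alpha)^{-1/2}+(1-\varepsilon)\mathbb EM\ge0.$$
Choose $k\ge2\pi(\beta+L)^2$, and define the unit vector
$$U(\omega)=k^{-1/2}(\cos\omega_1,\sin\omega_1,\dots,\cos\omega_k,\sin\omega_k).$$
Let $a_{h+1},\dots,a_m$ be the vertices of a simplex containing $[-L,L]^{m-h-1}$. On $X=\mathbb R^{m-h-1}\times\mathbb R^{2k}$ set
$$F_j(x,\xi)=\begin{cases}x+\big(-\xi',\ (\beta-\xi_j'')U(\omega)\big),&j\le h,\\[2pt]x+\big(a_j/\varepsilon-\xi',\ \beta U(\omega)\big),&j>h.\end{cases}$$
Each $\omega_i$ is a $\sqrt{2\pi}$-Lipschitz function of a standard normal variable. In the Gaussian coordinates, the Jacobian of each $F_j$ has orthogonal columns of length at most $1$. So Assumption 1 holds with $\sigma=1$.

At $x=0$, give weight $t\in[0,1-\varepsilon]$ to an index attaining $M$. The remaining weight can be spread over the indices $j>h$ so that the first block of $F_\lambda$ vanishes. Then $|F_\lambda|=|\beta-tM|$. Minimizing over $t$ gives
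$$\sqrt{g_*(0,\xi)}\le[\beta-(1-\varepsilon)M]_+\le\sqrt v-(1-\alpha)^{-1/2}+|M-\mathbb EM|.$$
Lemma 2 gives $\operatorname{Var}M\le1$, so $\|M-\mathbb EM\|_\alpha\le(1-\alpha)^{-1/2}$. Therefore $R^*_\alpha(0)\le v$.

On the other hand, $\xi'$, $\xi''$, and $U(\omega)$ are independent and centered. For every $x$ and every deterministic $\lambda$,
$$\operatorname{CVaR}_\alpha(g)\ge\mathbb E|F_\lambda-\mathbb EF_\lambda|^2\ge\mathbb E|\xi'|^2+\beta^2.\tag{29}$$

We can now determine the worst case. Let $\Phi_{m,\alpha}(v)$ be the supremum of $\tau^{-1}\inf_XR_\alpha$ over all problems with $m$ criteria, in all dimensions, that have a point $x$ satisfying Assumption 1 and $R_\alpha^*(x)\le\tau v$.

**Theorem 4.** *(i) For every $m\ge2$ and $\alpha\in[0,1)$,*
$$\Phi_{m,\alpha}(0)=\operatorname{CVaR}_\alpha(\chi^2_{m-1}).$$

*(ii) For fixed $\alpha\in[0,1)$ and $m\to\infty$, uniformly in $v\ge0$,*
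$$\Phi_{m,\alpha}(v)=v+(1+o(1))\big(m+2\sqrt{2v\ln m}\big).$$

*(iii) For all $m$ and $K$, the bound (23) is optimal up to the absolute constant.*

*All three lower bounds hold already for $X=\mathbb R^n$ and $F_j(x,\xi)=x+b_j(\xi)$, where $b_j$ is smooth and $\xi$ has a continuous positive density on a compact box.*

*Proof.* Part (i) follows from Corollary 1 and (27), and part (iii) follows from (28). The upper bound in (ii) follows from Theorem 2 and (22).

For the lower bound, first let $v<1/(1-\alpha)$. Then $\Phi_{m,\alpha}(v)\ge\Phi_{m,\alpha}(0)\ge m-1$. This suffices, because $v+\sqrt{v\ln m}=o(m)$ uniformly in this range.

For $v\ge1/(1-\alpha)$ and large $m$, use Example 2 with $h=\lceil m/\ln m\rceil$. Letting $\varepsilon\to0$ and $L\to\infty$ in (29) gives
$$\Phi_{m,\alpha}(v)\ge m-h-1+(\sqrt v+s_m)^2\ge v+m-h-1+2s_m\sqrt v.$$
Here $s_m=\mathbb E\max_{j\le h}Z_j-(1-\alpha)^{-1/2}$ for independent standard normal variables $Z_j$. The classical estimate $\mathbb E\max_{j\le h}Z_j\sim\sqrt{2\ln h}$ gives $s_m\sim\sqrt{2\ln m}$. Since $h=o(m)$, the claim follows. ∎

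**Example 3.** Assumption 1 cannot be replaced by sub-Gaussian tails of the criteria. Let $X=\mathbb R^n$ and $m=2$. Take $\zeta\sim\gamma_n$ and an independent fair coin $\eta\in\{0,1\}$, and put
$$F_1=x+\eta\zeta,\qquad F_2=x+(1-\eta)\zeta.$$
Then $\mathbb Ee^{\theta^T(F_j-\mathbb EF_j)}\le e^{|\theta|^2/2}$ for all $\theta$, and $x=0$ solves (2). Nevertheless,
$$\mathbb Eg(x,\lambda,\xi)\ge\tfrac n2(\lambda_1^2+\lambda_2^2)\ge\tfrac n4$$
for all $(x,\lambda)$, so the model risk grows with the dimension.

## 8. Conclusions

Fixing the weight changes the SVVIP, but for Lipschitz functions of Gaussian noise the added risk is bounded independently of the dimensions of the decision and of the noise. For solvable problems, the worst optimal value of the CVaR model is exactly $\frac{\sigma^2}{2C}\operatorname{CVaR}_\alpha(\chi^2_{m-1})$, and $K$ weights reduce the mean gap at the optimal rate $K^{-2/(m-1)}$. For general problems, averaging the scenario-wise optimal weights attains the best possible worst-case guarantee as $m\to\infty$ at a fixed confidence level. We have not determined $\Phi_{m,\alpha}(v)$ exactly for fixed $m$ and $v>0$, nor the best constant in Theorem 3.
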